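# ON SEMILOCAL CONVERGENCE OF NEWTON–GAUSS–SEIDEL METHODS UNDER REORDERING OF THE UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton–Gauss–Seidel method for $N$ equations replaces each Newton step by finitely many Gauss–Seidel sweeps. We ask how small the Kantorovich quantity $\beta\gamma$, measured in the Euclidean norm, must be for convergence, and how this depends on the ordering of the unknowns. If the Jacobian at the initial point is symmetric positive definite, a bound depending only on its condition number, and not on $N$, guarantees convergence in some fixed ordering for all numbers of inner iterations. The proof is nonconstructive and, unlike in the linear case, the ordering must in general depend on the right-hand side. If that Jacobian is the identity, the best bound is asymptotic to $\pi/(2\ln N)$ for a prescribed ordering, and to $\pi/(2\ln\ln N)$ for convergence with high probability in one random ordering.

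*Mathematics subject classification:* 65H10, 65F10.

*Key words:* Inexact Newton methods, Gauss–Seidel splitting, Semilocal convergence, Triangular truncation, Paving.

## 1. Introduction

Let $\mathcal D\subset\mathbb R^N$ be open and convex, and let $F:\mathcal D\to\mathbb R^N$ be continuously differentiable. An inexact Newton method (see [3]) for

$$F(x)=0 \tag{1.1}$$

produces iterates with

$$F'(x_k)(x_{k+1}-x_k)=-F(x_k)+r_k,\qquad k=0,1,\cdots. \tag{1.2}$$

Its semilocal analysis starts from positive constants $\beta,\gamma$ such that

$$\begin{cases}\|F'(x_0)^{-1}F(x_0)\|\le\beta,\\ \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|,\quad x,y\in\mathcal D.\end{cases} \tag{1.3}$$

For $r_k\equiv0$, the Newton–Kantorovich condition is $\beta\gamma\le1/2$ in every dimension (see [10]). Guo [5] obtained a condition of this kind for residuals satisfying

$$\|F'(x_0)^{-1}r_k\|\le\eta_k\|F'(x_0)^{-1}F(x_k)\|, \tag{1.4}$$

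and better ones were found by Shen and Li [15] and by Ferreira and Svaiter [4]. These theorems presuppose that the inner solver can achieve (1.4).

A classical inner solver is the Gauss–Seidel iteration. An *ordering* is a permutation $\sigma$ of $\{1,\cdots,N\}$, with unknown $i$ visited before unknown $j$ when $\sigma(i)<\sigma(j)$. Let $U_\sigma M$ keep the entries $M_{ij}$ with $\sigma(i)<\sigma(j)$ and replace the others by zero. With

$$U(x)=U_\sigma F'(x),\qquad B(x)=F'(x)-U(x),\qquad H_k=-B(x_k)^{-1}U(x_k),$$

the Newton–Gauss–Seidel method with $m_k\ge1$ inner iterations is

$$x_{k+1}=x_k-(I+H_k+\cdots+H_k^{m_k-1})B(x_k)^{-1}F(x_k). \tag{1.5}$$

Its local theory is in [10]. The semilocal result for splitting methods in [5, Corollary 3.3] has two notable hypotheses. One is $\sup_k\|H_k\|<1$, a condition on all the future iterates. The other is a monotonicity of the matrix norm under passage to submatrices, which transfers the Lipschitz bound from $F'$ to $B$. For (1.5) this must apply to triangular parts, and the spectral norm fails it by a factor of order $\ln N$ (see [7, 9]). The difficulty does not arise for the Hermitian and skew-Hermitian splitting treated in [1, 6].

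This suggests a question. *Does (1.5) satisfy a dimension-free Kantorovich theorem in the Euclidean norm without these two hypotheses, at least after the unknowns have been reordered once?*

For symmetric linear systems, the factor $\ln N$ affects the rate of convergence [11], and reordering removes it. The closest earlier result is the following theorem of Oswald and Zhou, who credit its first part to a suggestion of Kashin.

**Theorem 1.1** (see [12], Theorems 3 and 4). *Every Hermitian matrix $A$ has an ordering with $\|U_\sigma A\|\le C\|A\|$, where $C$ is absolute. If $A$ is positive definite with unit diagonal, the Gauss–Seidel iteration in this ordering contracts the energy norm of the error by a factor depending only on the extreme eigenvalues of $A$.*

This does not answer the question. The ordering must be good for all the matrices $F'(x_k)$, and the points $x_k$ themselves depend on the ordering.

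From now on $\|\cdot\|$ is the Euclidean or spectral norm. We say that (1.5) *converges in $\sigma$* if, for every sequence $\{m_k\}$, the iterates are well defined and tend to a zero of $F$. It *fails in $\sigma$* if this happens for no sequence $\{m_k\}$. Assuming that $\mathcal D$ contains a ball about $x_0$ of radius a suitable multiple of $\beta$, we prove the following.

(i) If $F'(x_0)=I$ and the ordering is prescribed, the best bound on $\beta\gamma$ is $(\frac2\pi\ln N+O(1))^{-1}$ (Theorem 2.4).

(ii) It remains of order $1/\ln N$ if the ordering may depend on the whole Jacobian map $F'$, but not on $F(x_0)$ (Theorem 2.5).

(iii) If $F'(x_0)$ is symmetric positive definite and the ordering may depend on $F$ and $x_0$, a bound depending only on the condition number of $F'(x_0)$ suffices (Theorem 2.10). No symmetry is required at other points.

(iv) If $F'(x_0)=I$ and one ordering is drawn at random, the threshold for convergence with high probability is $(1+o(1))\pi/(2\ln\ln N)$ (Theorem 2.13).

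The main result is (iii). The case $F'(x_0)=I$ covers every system satisfying (1.3), provided that (1.5) is applied to $F'(x_0)^{-1}F$.

As in [12], we construct the ordering by repeated paving, which rests on the solution of the Kadison–Singer problem [8, 13]. The new step is to predict the iterates while the ordering is still being constructed, and to pave the Jacobians at the predicted points. A telescoping argument, modelled on chaining in probability theory, passes from the predictions to the true iterates. The constants obtained in (iii) are far from practical values.

## 2. Semilocal Convergence Theorems

Let $\mathcal B(x,r)$ be the closed ball with center $x$ and radius $r$. Replacing $F$ by $y\mapsto\gamma F(x_0+y/\gamma)/\|F'(x_0)\|$ only shifts and rescales the iterates. In convergence proofs we may therefore assume

$$x_0=0,\quad \|F'(0)\|=1,\quad \|F(0)\|\le h:=\beta\gamma,\quad \|F'(x)-F'(y)\|\le\|x-y\|. \tag{2.1}$$

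Put $G(x)=-U(x)B(x)^{-1}=I-F'(x)B(x)^{-1}$. Then (1.5) reads $x_{k+1}=\Psi_{m_k}(x_k)$, where

$$\Psi_m(x)=x-B(x)^{-1}\sum_{i=0}^{m-1}G(x)^iF(x). \tag{2.2}$$

Hence $r_k=G(x_k)^{m_k}F(x_k)$. If $F'$ is $1$-Lipschitz and $x_k,x_{k+1}\in\mathcal D$, then

$$\|F(x_{k+1})-G(x_k)^{m_k}F(x_k)\|\le\tfrac12\|x_{k+1}-x_k\|^2. \tag{2.3}$$

A *labelling* is a map $c$ from $\{1,\cdots,N\}$ to a totally ordered set. Let $U_cM$ keep the entries with $c(i)<c(j)$, and let $E_cM$ keep those with $c(i)=c(j)$ and $i\ne j$. Passing to a block diagonal part does not increase the norm. Thus $\|E_cM\|\le2\|M\|$, and $\|E_cM\|\le\|M\|$ if $M$ has zero diagonal. Tuples of labels are ordered lexicographically, so that

$$U_{(c,d)}M=U_cM+U_dE_cM,\qquad E_{(c,d)}M=E_cE_dM. \tag{2.4}$$

Finally, let

$$\Lambda_K=\frac1K\sum_{j=1}^K\csc\frac{(2j-1)\pi}{2K}=\frac1K\sum_{\zeta^K=-1}\frac2{|1-\zeta|}.$$

This is the Lebesgue constant of $K$ Chebyshev nodes, and $\frac2\pi\ln K<\Lambda_K\le\frac2\pi\ln K+1$ (see [14, Chapter 1]). Also $\Lambda_1=1$, and $\Lambda_K>1$ for $K\ge2$.

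### 2.1. Semilocal Convergence Theorem: Prescribed Ordering

The first lemma is essentially due to Mathias [9]. Write $\mathbf 1=(1,\cdots,1)^T$.

**Lemma 2.1.** (i) *If $c$ takes at most $K$ values, then $\|M-2U_cM\|\le\Lambda_K\|M\|$. In particular, $\|U_cM\|\le\Lambda_K\|M\|$.*

(ii) *There is a real orthogonal $n\times n$ matrix $Q$ with $(Q-2U_{\rm id}Q)\mathbf 1=\Lambda_n\mathbf 1$.*

*Proof.* (i) We may take the labels in $\{1,\cdots,K\}$. If $\zeta^K=-1$, then $2/(1-\bar\zeta)=\sum_{l=0}^{K-1}\bar\zeta^{\,l}$. So $K^{-1}\sum_\zeta2\zeta^d/(1-\bar\zeta)$ equals $1$ for $0\le d<K$ and $-1$ for $-K<d<0$. With the unitary matrices $Z_\zeta={\rm diag}(\zeta^{c(i)})$, this gives

$$M-2U_cM=\frac1K\sum_\zeta\frac2{1-\bar\zeta}\,Z_\zeta MZ_\zeta^*,$$

and the bound follows.

(ii) Put $Q_{ij}=p_{i-j}$, where

$$p_d=\frac1n\sum_{\zeta^n=-1}\frac{1-\zeta}{|1-\zeta|}\,\zeta^d.$$

The $p_d$ are real. The vectors $(\zeta^i)_i$ form an orthogonal eigenbasis with unimodular eigenvalues, so $Q$ is orthogonal. Since $p_{d-n}=-p_d$, every row of $Q-2U_{\rm id}Q$ has sum $p_0+\cdots+p_{n-1}=\Lambda_n$. ∎

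**Lemma 2.2.** *Let $F'(x)=I+D$, $\tilde D=D-2U_\sigma D$ and $\theta=(\|D\|^2+\|\tilde D\|^2)^{1/2}$. If $\theta\le1$, then*

$$\|B(x)-I\|\le\theta/\sqrt2,\qquad \|U(x)\|\le\theta/\sqrt2,\qquad \|G(x)\|\le\theta.$$

*Proof.* The first two bounds follow from $B=I+(D+\tilde D)/2$ and $U=(D-\tilde D)/2$. If $w=G^Tv$, then $B^Tw=-U^Tv$, that is,

$$2w=-D^T(v+w)+\tilde D^T(v-w).$$

The Cauchy–Schwarz inequality and the parallelogram law give $4\|w\|^2\le2\theta^2(\|v\|^2+\|w\|^2)$. Hence $\|w\|\le\theta\|v\|$. ∎

**Lemma 2.3.** *Let $n\ge2$, $t=1/\Lambda_n$, $A=I-tQ$ and $b=\epsilon Q^TA\mathbf 1$, where $\epsilon>0$. Started at $y=b$, the Gauss–Seidel iteration for $Ay=b$ in the natural ordering alternates between two points of norm $O(\epsilon)$. Neither is a solution.*

*Proof.* Since $t<1$, the matrix $A$ is nonsingular with positive diagonal. Let $B,U,G$ be formed from $A$. Lemma 2.1 gives $(B-U)\mathbf 1=0$, so $A\mathbf 1=2B\mathbf 1$ and $GA\mathbf 1=-A\mathbf 1$. The initial residual is $Ab-b=-\epsilon tA\mathbf 1\ne0$, and each sweep multiplies the residual by $G$. ∎

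**Theorem 2.4.** *Let $\sigma$ be any ordering.*

(i) *Suppose that* (1.3) *holds, $F'(x_0)=I$, $\mathcal B(x_0,2\beta)\subset\mathcal D$ and $\beta\gamma\le1/(\Lambda_N+3)$. Then* (1.5) *converges in $\sigma$ to a zero $x^*$, and*

$$\|x_k-x^*\|\le\beta^2\gamma\,q^{k-1},\qquad q=(\Lambda_N+2)\beta\gamma,\quad k\ge1.$$

(ii) *If $N\ge3$ and $h>1/\Lambda_{N-1}$, there is a quadratic map on $\mathbb R^N$ with $F'(x_0)=I$ and $\beta\gamma\le h$ for which* (1.5) *fails in $\sigma$.*

*Proof.* (i) Assume (2.1). Then $h\le\frac14$, and $\tau:=h+\frac32h^2\le\frac{11}8h\le\frac{11}{32}$. We show by induction that

$$\|x_k\|\le\tau,\qquad f_k:=\|F(x_k)\|\le\tfrac12h^2q^{k-1},\qquad k\ge1.$$

This holds for $x_1=-F(0)$. Suppose it holds for $k$. At $x_k$, Lemma 2.1 gives $\theta\le(\Lambda_N+\frac12)\tau$, and so

$$\theta+3h^2\le(\Lambda_N+\tfrac12)h+\tfrac32h^2(\Lambda_N+\tfrac52)\le q<1.$$

By (1.2) and Lemma 2.2,

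$$\|x_{k+1}-x_k\|\le\frac{2f_k}{1-\tau}\le\frac{64}{21}f_k\le2h^2.$$

Hence $t:=\|x_{k+1}\|<2h$, and (2.3) gives $f_{k+1}\le(\theta+3h^2)f_k\le qf_k$. Moreover,

$$t-\tfrac12t^2\le\|F(x_{k+1})-F(0)\|\le h+\tfrac12h^2\le\tau-\tfrac12\tau^2,$$

so $t\le\tau$. This completes the induction. The steps are summable, and the limit $x^*$ is a zero. Since $\|F'-I\|\le\frac12$ on $\mathcal B(0,2h)$, we have $\|x_k-x^*\|\le2f_k$.

(ii) We may assume $\sigma={\rm id}$. Take $n=N-1$ in Lemma 2.3, and put

$$F(\xi,y)=(\xi-t,\ y-\xi Qy-b),\qquad (\xi,y)\in\mathbb R\times\mathbb R^n,\qquad x_0=0. \tag{2.5}$$

Then $F'(0)=I$. The inequality $\|\xi y'+\xi'y\|\le\|(\xi,y)\|\,\|(\xi',y')\|$ shows that we can take $\gamma=1$, and $\beta=\|(t,b)\|\to t$ as $\epsilon\to0$.

The first iterate is $(t,b)$. From then on the first equation is satisfied, and every inner iterate has zero $\xi$-component. On $y$, the method therefore performs the sweeps of Lemma 2.3. ∎

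**Remark.** Theorem 2.7 of [5] assumes $\|F'(x_0)^{-1}(r_k-r_{k-1})\|\le\eta\|x_k-x_{k-1}\|$ and $2\beta\gamma\le(1-\eta)^2$. With all $m_k$ even, (2.5) gives $r_0=0$, $x_k=x_1$ and $r_k=F(x_1)\neq0$ for $k\ge1$. Both assumptions hold for large $N$ and small $\epsilon$. That theorem thus needs the further hypothesis $r_k\to0$ for its limit to be a zero.

The next result shows that one cannot improve on the order $1/\ln N$ by seeking an ordering that is good throughout a ball about $x_0$.

**Theorem 2.5.** *There is an absolute constant $C$ such that, for each $N\ge9$, some smooth map $\Phi:\mathbb R^N\to\mathbb R^N$ has the following properties.*

(i) *$\Phi(0)=0$, $\Phi'(0)=I$, and $\Phi'$ is $C$-Lipschitz.*

(ii) *For every ordering $\sigma$ there is a vector $w$ with $\|w\|\le C/\ln N$ such that* (1.5), *applied to $F=\Phi-w$ from $x_0=0$, fails in $\sigma$.*

*Proof.* Let $n=\lfloor\sqrt N\rfloor-1$ and $t=1/\Lambda_n$, and write $x=(\xi,y)\in\mathbb R^{N-n}\times\mathbb R^n$. For each ordering $\tau$ of the $y$-coordinates, let $Q_\tau,b_\tau$ be $Q,b$ renumbered so that Lemma 2.3 holds in $\tau$.

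Choose a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{N-n}$ containing $0$. By comparison of volumes, it has at least $2^{N-n}>n!$ points. So we can assign to the orderings $\tau$ distinct nonzero points $a_\tau$ of this set. Fix a smooth function $\psi$ equal to $1$ on $[0,\frac1{64}]$ and to $0$ on $[\frac1{16},\infty)$, and define

$$\Phi(x)=x-t\sum_\tau\psi\big(\|x/t-(a_\tau,0)\|^2\big)\,(0,Q_\tau y).$$

The supports of the summands avoid $0$, have disjoint interiors, and lie in $\{\|y\|\le t/4\}$. The first and second derivatives of each scalar factor have norms $O(1/t)$ and $O(1/t^2)$, uniformly in $N$. This proves (i).

Let $\tau$ be the ordering induced by $\sigma$, and take $w=(ta_\tau,b_\tau)$. Then $x_1=w$. On the ball of radius $t/8$ about $(ta_\tau,0)$ we have

$$F(x)=(\xi-ta_\tau,\ (I-tQ_\tau)y-b_\tau).$$

For small $\epsilon$, the cycle of Lemma 2.3 stays in this ball, and $\|w\|\le2t$. This proves (ii). ∎

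### 2.2. Semilocal Convergence Theorem: Adapted Ordering

Assume that $F'$ is $1$-Lipschitz on $\mathcal D$. Fix $x_0\in\mathcal D$ and $R\ge2$, and put

$$\omega=(2R)^{-3},\qquad q=1-\tfrac14(2R)^{-4},\qquad \|M\|_\sigma=\|M\|+\|U_\sigma M\|.$$

Given labellings $c_1,c_2,\cdots$, we define finite sets $V_s$ of triples $(z,u,v)$. Here $z$ stands for a predicted outer iterate, and $u,v$ for consecutive inner iterates. Let $V_1=\{(x_0,0,0)\}$. The set $V_{s+1}$ consists of $V_s$ and the images of its elements under the three moves

$$\begin{aligned}
&({\rm M}1)\quad (z,u,v)\mapsto\big(z,\ u,\ v-\omega[F(z)+F'(z)v-(U_{c_s}F'(z))(v-u)]\big),\\
&({\rm M}2)\quad (z,u,v)\mapsto(z,v,v),\\
&({\rm M}3)\quad (z,u,v)\mapsto(z+v,0,0),\quad\text{allowed if }z+v\in\mathcal D.
\end{aligned}$$

Move (M1) is a Richardson step towards the result of a sweep, (M2) ends the sweep, and (M3) ends the Newton step.

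Let $X_s$ be the set of first components of $V_s$. Note that $z\in X_s$ implies $(z,0,0)\in V_s$. Let $\mathcal M_s$ consist of the matrices $F'(z)$ and $F'(z)-F'(z')$ with $z,z'\in X_s$. These sets increase with $s$, *depend only on $c_1,\cdots,c_{s-1}$*, and satisfy $\#V_s\le4^{s-1}$ and $\#\mathcal M_s\le16^s$.

For $\lambda\ge1$, we call $\sigma$ *$\lambda$-adapted* if the labellings can be chosen so that, for all $s\ge1$,

$$\|M\|_\sigma\le\lambda s^2\|M\|,\qquad M\in\mathcal M_s, \tag{2.6}$$

$$\|(U_\sigma F'(z)-U_{c_s}F'(z))(v-u)\|\le2^{-s}\|F'(z)\|\,\|v-u\|,\qquad (z,u,v)\in V_s. \tag{2.7}$$

Let $|\cdot|$ be a norm, possibly depending on $\sigma$, with $\|v\|\le|v|\le R\|v\|$. The induced matrix norm is written in the same way. We call $x$ *$R$-stable* if

$$\|B(x)\|\le R,\quad \|U(x)\|\le R,\quad v^TB(x)v\ge\frac{\|v\|^2}R\ \ (v\in\mathbb R^N),\quad |G(x)|\le1-\frac1R. \tag{2.8}$$

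In Lemmas 2.6–2.8 we assume that $x_0$ is $R$-stable and that $\sigma$ is $\lambda$-adapted. There, $C$ denotes constants depending only on $R$.

**Lemma 2.6.** *There is $\delta=\delta(R)>0$ such that every point of*

$$\Omega=\{x\in\mathcal D:\ \|x-x_0\|\le1,\ \|F'(x)-F'(x_0)\|_\sigma\le\delta\}$$

*is $2R$-stable. For $x,z\in\Omega$ and $m\ge j\ge0$,*

$$\|\Psi_m(x)-\Psi_j(x)\|\le Cq^j\|F(x)\|, \tag{2.9}$$

$$\|\Psi_m(x)-\Psi_m(z)\|\le C\|x-z\|+C\|F(x)\|\,\|F'(x)-F'(z)\|_\sigma. \tag{2.10}$$

*Proof.* Put $e=\|F'(x)-F'(z)\|_\sigma$. Both $B(x)-B(z)$ and $U(x)-U(z)$ have norm at most $e$. If $\delta\le1/(2R)$, the first three conditions in (2.8) therefore hold on $\Omega$ with $2R$ in place of $R$. In particular $\|B^{-1}\|\le2R$ there, and

$$\|B(x)^{-1}-B(z)^{-1}\|+|G(x)-G(z)|\le Ce.$$

Taking $z=x_0$ and decreasing $\delta$, we get $|G|\le1-1/(2R)<q$ on $\Omega$.

Now (2.9) follows from (2.2). So does (2.10), because $|G(x)^i-G(z)^i|\le Ciq^{i-1}e$ and $\|F(x)-F(z)\|\le(2R+1)\|x-z\|$. ∎

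**Lemma 2.7.** *There is $J_0=J_0(R)$ with the following property. If $z\in X_s\cap\Omega$, $s\ge j\ge J_0$ and $1\le m\le j$, then $V_{s+j(j+1)}$ contains a triple $(z,w,w)$ with*

$$\|z+w-\Psi_m(z)\|\le Cq^j\|F(z)\|.$$

*Proof.* All matrices are evaluated at $z$. Let $f=\|F(z)\|$, and let $Tu=-B^{-1}(F(z)+Uu)$ be an exact sweep. Then $T^i0=\Psi_i(z)-z$, which has norm at most $Cf$. Stability gives

$$\|I-\omega B\|^2\le1-\omega/R+4R^2\omega^2=1-(2R)^{-4}<q^2.$$

Apply (M1) at a stage $s'\ge j$ to $(z,u,v)$, and call the new third component $v'$. The bracket in (M1) would equal $B(v-Tu)$ if $c_{s'}$ were replaced by $\sigma$. Since $\omega\|F'(z)\|\le1$, (2.7) gives, for $J_0$ large,

$$\begin{aligned}\|v'-Tu\|&\le\|I-\omega B\|\,\|v-Tu\|+2^{-j}\|v-u\|\\ &\le q\|v-Tu\|+2^{-j}\|Tu-u\|.\end{aligned}$$

Thus $j$ moves (M1), followed by (M2), turn $(z,u,u)$ into $(z,u',u')$ with

$$\|u'-Tu\|\le Cq^j\|Tu-u\|\le Cq^j(f+\|u\|).$$

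Do this $m$ times from $u_0=0$, obtaining $u_1,\cdots,u_m$. The linear part of $T$ is $H=B^{-1}GB$, and $\sum_i\|H^i\|\le C$. Hence $e=\max_{i\le m}\|u_i-T^i0\|$ satisfies $e\le Cq^j(f+e)$. For $J_0$ large, this gives $e\le Cq^jf$. Take $w=u_m$. ∎

**Lemma 2.8.** *There are positive $\varepsilon_0$ and $C_0$, depending only on $R$, with the following property. If $\rho>0$ and*

$$\|F(x_0)\|\le\rho,\qquad \lambda\rho\le\varepsilon_0,\qquad \mathcal B(x_0,C_0\rho)\subset\mathcal D,$$

*then* (1.5) *converges in $\sigma$. All iterates lie in $\Omega$, and $\|x_k-x^*\|\le C_0\rho q^k$.*

*Proof.* Let $C_1$ be $R$ times the constant in (2.9), and let $C_0=1+C_1/(1-q)$. We require $C_0\varepsilon_0\le1$. For an integer $J\ge\max\{J_0,2\}$, put

$$j_k=J(k+1)^2,\qquad e_{k,j}=\rho\,j^{9k}q^j\quad(j\ge j_k).$$

The constants $C$ below do not depend on $J$. We choose first $J$ large and then $\varepsilon_0$ small. Since $j\ge J$ and $k+1\le\sqrt j$, for $J$ large we have

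$$e_{k,j}\le\rho q^{j/2}\le\rho q^k,\qquad (j+2)^8e_{k,j+1}\le\sqrt q\,(j+1)^8e_{k,j}. \tag{2.11}$$

Fix $\{m_k\}$. We prove the following statements by induction on $k$.

(a) The iterate $x_k$ is defined, $|F(x_k)|\le R\rho q^k$, and $\|x_k-x_{k-1}\|\le C_1\rho q^{k-1}$ if $k\ge1$.

(b) For every $j\ge j_k$ there is $z_{k,j}\in X_{(k+1)j^3}\subset X_{j^4}$ with $\|z_{k,j}-x_k\|\le e_{k,j}$.

For $k=0$, take $z_{0,j}=x_0$. Suppose that (a) and (b) hold up to $k$. All the points involved lie in $\mathcal B(x_0,C_0\rho)$.

We first show that $x_k$ and all $z_{k,j}$ belong to $\Omega$. Since $z_{k,i}\to x_k$ as $i\to\infty$, (2.6) and (2.11) give

$$\begin{aligned}\|F'(x_k)-F'(z_{k,j})\|_\sigma&\le\sum_{i\ge j}\|F'(z_{k,i+1})-F'(z_{k,i})\|_\sigma\\ &\le2\lambda\sum_{i\ge j}(i+1)^8e_{k,i}\le C\lambda j^8e_{k,j}.\end{aligned} \tag{2.12}$$

By (2.11), this is at most $C\lambda\rho$. The points $y_i=z_{i,j_i}$ satisfy $y_0=x_0$ and $\|y_{i+1}-y_i\|\le(C_1+2)\rho q^i$. Another use of (2.6) gives

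$$\|F'(y_k)-F'(x_0)\|_\sigma\le C\lambda\rho\sum_{i<k}j_{i+1}^8q^i\le CJ^8\lambda\rho.$$

Consequently $\|F'(x)-F'(x_0)\|_\sigma\le CJ^8\varepsilon_0\le\delta$ at $x=x_k$ and at all $x=z_{k,j}$, as claimed.

It follows that $x_{k+1}$ is defined. By (2.9) with $j=0$, we have $\|x_{k+1}-x_k\|\le C_1\rho q^k$, so $\|x_{k+1}-x_0\|\le(C_0-1)\rho$. By (2.3),

$$|F(x_{k+1})|\le\Big(1-\frac1{2R}+C\rho\Big)|F(x_k)|\le q|F(x_k)|.$$

This proves (a) for $k+1$.

Now let $j\ge j_{k+1}$, $z=z_{k,j}$ and $m=\min\{m_k,j\}$. Then $\|F(z)\|\le C\rho$. Take $w$ from Lemma 2.7. By (2.9), (2.10) and (2.12),

$$\begin{aligned}\|z+w-x_{k+1}\|&\le\|z+w-\Psi_m(z)\|+\|\Psi_m(z)-\Psi_m(x_k)\|+\|\Psi_m(x_k)-\Psi_{m_k}(x_k)\|\\ &\le C\rho q^j+Ce_{k,j}+C\lambda\rho j^8e_{k,j}\\ &\le Cj^8e_{k,j}\le e_{k+1,j},\end{aligned}$$

provided that $J\ge C$. In particular $z+w\in\mathcal D$, so (M3) applies. Since $j(j+1)+1\le j^3$, the point $z_{k+1,j}=z+w$ lies in $X_{(k+2)j^3}$. This proves (b) for $k+1$.

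The convergence and the error estimate follow from (a). ∎

To obtain an adapted ordering we use the multi-paving theorem of Ravichandran and Srivastava [13, Theorem 1]: *given $p$ Hermitian contractions with zero diagonal and $0<\epsilon<1$, the indices can be partitioned into at most $18p\epsilon^{-2}$ classes so that all the corresponding principal submatrices have largest eigenvalue less than $\epsilon$.*

**Lemma 2.9.** *There is an absolute constant $\lambda_0\ge1$ such that a $\lambda_0$-adapted ordering exists for all $F$, $x_0$ and $R$.*

*Proof.* Here $C$ denotes absolute constants. Let $0<a<1$, and let $c_0$ be a constant labelling. Suppose that $c_0,\cdots,c_{s-1}$, and hence $\mathcal M_s$, are known. Write the off-diagonal part of each nonzero $M\in\mathcal M_s$ as $M_1+\mathrm iM_2$, with $M_1,M_2$ Hermitian. Apply the multi-paving theorem to all the matrices $\pm M_1/(2\|M\|)$ and $\pm M_2/(2\|M\|)$, with $\epsilon=a4^{-s-1}$. We obtain a labelling $d_s$ with $K_s\le1152\cdot256^sa^{-2}$ values such that

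$$\|E_{d_s}M\|\le a4^{-s}\|M\|,\qquad M\in\mathcal M_s.$$

Set $c_s=(c_{s-1},d_s)$.

The ordered partitions defined by the $c_s$ are successive refinements, so they are eventually constant. Let $\sigma$ be any ordering refining the final one.

Let $M\in\mathcal M_s$. By (2.4), $\|E_{c_i}M\|\le a4^{-i}\|M\|$ for all $i\ge s$. Hence $E_{c_i}M=0$ and $U_\sigma M=U_{c_i}M$ for large $i$. By (2.4) and Lemma 2.1,

$$\|U_\sigma M-U_{c_s}M\|\le\sum_{i\ge s}\|U_{d_{i+1}}E_{c_i}M\|\le Ca\sum_{i\ge s}\Big(i+\ln\frac1a\Big)4^{-i}\|M\|\le2^{-s}\|M\|$$

for a sufficiently small absolute $a$. This gives (2.7). It also gives (2.6), since

$$\|U_{c_s}M\|\le\Lambda_{K_1\cdots K_s}\|M\|\le Cs^2\|M\|.\qquad∎$$

We can now prove the main theorem.

**Theorem 2.10.** *For every $\kappa\ge1$ there are constants $h_0>0$, $C_0>0$ and $q\in(0,1)$, depending only on $\kappa$, with the following property. Suppose that* (1.3) *holds and that $F'(x_0)$ is symmetric positive definite with condition number at most $\kappa$. If*

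$$\mathcal B(x_0,C_0\beta)\subset\mathcal D\qquad\text{and}\qquad\beta\gamma\le h_0,$$

*then there is an ordering in which, for every sequence $\{m_k\}$, the iterates* (1.5) *are well defined and converge to a solution $x^*$ of* (1.1). *Moreover,*

$$\|x_k-x^*\|\le C_0\beta q^k,\qquad k=0,1,\cdots.$$

*Proof.* Assume (2.1). Let $A=F'(0)$, and let $\Delta$ be its diagonal part. Both have spectrum in $[1/\kappa,1]$. Take $R=2\kappa^2\lambda_0^2$ and $|v|=\|A^{-1/2}v\|$, so that $\|v\|\le|v|\le\sqrt\kappa\|v\|$. Let $\sigma$ be given by Lemma 2.9.

By (2.6) with $s=1$, the matrices $B=B(0)$ and $U(0)$ have norm at most $\lambda_0$. Since $B+B^T=A+\Delta$, we have $v^TBv\ge\|v\|^2/\kappa$. With $y=B^{-1}v$, the same identity gives

$$|G(0)v|^2=|v-Ay|^2=|v|^2-y^T\Delta y\le\big(1-(\kappa\lambda_0)^{-2}\big)|v|^2.$$

Thus $x_0$ is $R$-stable. Apply Lemma 2.8 with $\rho=h$, taking $h_0=\varepsilon_0/\lambda_0$. ∎

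### 2.3. Semilocal Convergence Theorem: Random Ordering

Now $\sigma$ is drawn uniformly at random, once, and used in all sweeps. We need an estimate for a single fixed matrix, of the kind asked for in [12]. It serves here only as a tool. The extrapolation in its proof is in the spirit of the polynomial method of [2].

**Lemma 2.11.** *Let $\nu$ be a positive even integer and let $n\ge\ln N$ be a positive integer. For every $N\times N$ matrix $M$,*

$$\mathbb P\big(\|M-2U_\sigma M\|>e^{6/\nu}\Lambda_{4^\nu n}\|M\|\big)\le\nu e^{-n}.$$

*Proof.* Let $\|M\|=1$ and $p=\nu n$. Put $S_c=M-2U_cM$ and $\phi(c)={\rm tr}\,(S_c^TS_c)^{p/2}$. Each term in the expansion of this trace depends only on the relative order, with ties, of the labels of $d\le p$ distinct indices.

Let the labels be independent and uniform in $\{1,\cdots,K\}$. A given relative order with $l$ classes of ties has probability $\binom KlK^{-d}$. This is a polynomial in $1/K$ of degree less than $p$, whose constant term is $1/d!$ if $l=d$ and $0$ otherwise. Hence $\mathbb E\phi(c)=P(1/K)$ for a polynomial $P$ with $\deg P<p$ and $P(0)=\mathbb E\phi(\sigma)$. By Lemma 2.1,

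$$0\le P(1/K)\le N\Lambda_{4^\nu n}^p,\qquad K\le4^\nu n.$$

Interpolate at the $p$ values $K=4^ai$, where $0\le a<\nu$ and $n<i\le2n$. This gives

$$P(0)=\sum_Kw_KP(1/K),\qquad w_K=\prod_{K'\ne K}(1-K'/K)^{-1}.$$

Group the factors according to the exponent $a'$ of $K'=4^{a'}i'$. Those with $a'>a$ have modulus at most $1$. Those with $a'<a$ have product at most $\prod_{l\ge1}(1-2\cdot4^{-l})^{-n}\le(12/5)^n$. The modulus of the product with $a'=a$, summed over $i$, is

$$\sum_{i=n+1}^{2n}\frac{i^{n-1}}{(i-n-1)!\,(2n-i)!}\le\frac{(4n)^{n-1}}{(n-1)!}\le(4e)^n.$$

Therefore $\sum_K|w_K|\le\nu27^n$, and $\mathbb E\|S_\sigma\|^p\le P(0)\le\nu e^{5n}\Lambda_{4^\nu n}^p$. Markov's inequality completes the proof. ∎

**Lemma 2.12.** *There is an absolute constant $\lambda_1\ge1$ with the following property. For $N\ge16$ and any fixed $F$, $x_0$ and $R$, a random ordering is $(\lambda_1\ln\ln N)$-adapted with probability at least $1-1/\ln N$.*

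*Proof.* Let $\ell=\lceil\ln N\rceil$ and $K_s=64^s\ell$. Choose all labels $d_s(i)$ independently and uniformly in $\{1,\cdots,K_s\}$. Put $c_s=(d_1,\cdots,d_s)$, with $c_0$ constant. The labelling $(d_1,d_2,\cdots)$ is almost surely injective, and by symmetry the ordering $\sigma$ that it defines is uniform.

Fix $s$ and condition on $d_1,\cdots,d_{s-1}$. This fixes $V_s$ and $\mathcal M_s$. For $M\in\mathcal M_s$, let $M'=E_{c_{s-1}}M$. By (2.4),

$$U_\sigma M=U_{c_{s-1}}M+U_{\sigma'}M',$$

where $\sigma'$ is the uniform ordering defined by $(d_s,d_{s+1},\cdots)$. Apply Lemma 2.1 to the first term, and Lemma 2.11 with $\nu=2$ and $n=\ell+4s$ to the second. Except with probability $2e^{-\ell-4s}$, we obtain

$$\|M\|_\sigma\le C(s^2+s\ln\ell)\|M\|,$$

with $C$ absolute. So (2.6), with $\lambda=\lambda_1\ln\ln N$, is violated with total probability at most $\sum_{s\ge1}2\cdot16^se^{-\ell-4s}\le1/N$.

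Next, $U_\sigma M-U_{c_s}M$ has entries $M'_{ij}\chi_{ij}$, where $\chi_{ij}$ indicates that $d_s(i)=d_s(j)$ and $\sigma'(i)<\sigma'(j)$. Given also all the labels of index $i$, the variables $\chi_{ij}$ with $j\ne i$ are independent and have a common mean at most $1/K_s$. Thus, for a fixed vector $w$,

$$\mathbb E\|(U_\sigma M-U_{c_s}M)w\|^2\le\frac{\|M'w\|^2}{K_s^2}+\frac1{K_s}\sum_{i,j}(M'_{ij}w_j)^2\le\frac8{K_s}\|M\|^2\|w\|^2.$$

By Markov's inequality, (2.7) is violated with total probability at most

$$\sum_{s\ge1}4^{s-1}\,\frac{8\cdot4^s}{K_s}=\frac2{3\ell}.$$

Finally, $2/(3\ell)+1/N\le1/\ln N$. ∎

**Theorem 2.13.** *For every $\varepsilon\in(0,1)$ there is $N_0$ such that the following statements hold for $N\ge N_0$.*

(i) *Suppose that* (1.3) *holds, $F'(x_0)=I$, $\mathcal B(x_0,2\beta)\subset\mathcal D$ and*

$$\beta\gamma\le\frac{(1-\varepsilon)\pi}{2\ln\ln N}.$$

*Then* (1.5) *converges in a random ordering with probability at least $1-2/\ln N$.*

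(ii) *There is a quadratic map on $\mathbb R^N$ with $F'(x_0)=I$ and $\beta\gamma\le(1+\varepsilon)\pi/(2\ln\ln N)$ for which* (1.5) *fails in a random ordering with probability at least $1-e^{-\sqrt N/2}$.*

*Proof.* (i) Assume (2.1). The point $x_1=-F(0)$ depends on neither $\sigma$ nor $m_0$. It satisfies

$$\|F'(x_1)-I\|\le h,\qquad \|F(x_1)\|\le\rho:=h^2/2.$$

Fix an even $\nu$ with $e^{6/\nu}\le1+\varepsilon/2$, and apply Lemma 2.11 to $F'(x_1)-I$ with $n=\lceil\ln N\rceil$. Except with probability $\nu/N$, the number $\theta$ of Lemma 2.2 at $x_1$ satisfies

$$\theta\le h+(1+\varepsilon/2)\Lambda_{4^\nu n}h\le1-\varepsilon/4$$

for large $N$. Then $x_1$ is $R$-stable, with $R=4/\varepsilon$ and $|\cdot|=\|\cdot\|$.

Now use Lemmas 2.12 and 2.8 with $x_1$ as the initial point. For large $N$ we have $\rho\lambda_1\ln\ln N\le\varepsilon_0$ and $\mathcal B(x_1,C_0\rho)\subset\mathcal B(0,2h)$, as required. The exceptional probability is at most $\nu/N+1/\ln N\le2/\ln N$.

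(ii) Take $n=\lfloor\ln N/(2\ln\ln N)\rfloor$ in Lemma 2.3, so that $n\cdot n!\le n^n\le\sqrt N$. In (2.5), replace $Q$ and $b$ by direct sums of $\lfloor(N-1)/n\rfloor\ge N/(2n)$ copies, padded with zeros. Again $\gamma=1$, and $\beta$ can be made arbitrarily close to

$$1/\Lambda_n=(1+o(1))\,\pi/(2\ln\ln N).$$

After the first step the copies evolve separately. By Lemma 2.3, the method fails if at least one copy is visited in its natural order. For different copies these events are independent, each with probability $1/n!$. The probability that none occurs is at most $\exp(-N/(2n\cdot n!))\le e^{-\sqrt N/2}$. ∎

## 3. Applications

### 3.1. The Number of Inner Iterations

The estimate for $m_k$ in [5, Corollary 3.2] involves $\|H_k\|$, which is not known before $x_k$ has been computed. In an adapted ordering there is an estimate that involves only $\kappa$ and the forcing term.

**Corollary 3.1.** *Under the assumptions of Theorem* 2.10, *and in the ordering constructed there, the residual condition* (1.4) *with $0<\eta_k<1$ holds whenever*

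$$m_k\ge\frac{\ln(\eta_k/\sqrt\kappa)}{\ln q}.$$

*Proof.* In the notation of that proof, $|v|\le\|A^{-1}v\|\le\sqrt\kappa\,|v|$. Since $x_k\in\Omega$, we have $|r_k|\le q^{m_k}|F(x_k)|$. Hence $\|A^{-1}r_k\|\le\sqrt\kappa\,q^{m_k}\|A^{-1}F(x_k)\|$. ∎

One ordering serves all sequences $\{m_k\}$. The inner iteration may therefore be stopped as soon as (1.4) is observed to hold.

### 3.2. Diagonally Dominant Initial Jacobians

Symmetry was used only to verify (2.8) at $x_0$, and it can be replaced by diagonal dominance. The hypothesis on $P$ below holds, for example, if all its absolute row sums and column sums are at most $\alpha$.

**Corollary 3.2.** *For every $\alpha\in[0,1)$ there are positive $h_1$ and $C_2$, depending only on $\alpha$, with the following property. Suppose that* (1.3) *holds, $\mathcal B(x_0,C_2\beta)\subset\mathcal D$, and $F'(x_0)=I+P$, where the matrix $(|P_{ij}|)$ has spectral norm at most $\alpha$.*

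(i) *If $\beta\gamma\le h_1$, then* (1.5) *converges in some ordering.*

(ii) *If $N\ge16$ and $\beta\gamma\le h_1/\ln\ln N$, then* (1.5) *converges in a random ordering with probability at least $1-1/\ln N$.*

*Proof.* Let $p=(1+\alpha)/2$ and $R=4/(1-\alpha)$. In any ordering, the matrices at $x_0$ satisfy $\|B-I\|\le\alpha$ and $\|U\|\le\alpha$. For complex $\mu$ with $|\mu|\ge p$, comparison of entries gives

$$\|\mu B+U-\mu I\|\le\alpha\max\{1,|\mu|\}<|\mu|.$$

So $\mu I-G=(\mu B+U)B^{-1}$ is invertible, and its inverse has norm at most $R$ on the circle $|\mu|=p$. Cauchy's formula yields $\|G^m\|\le Rp^m$. Hence $x_0$ is $R$-stable for the norm $|v|=\sup_{m\ge0}p^{-m}\|G^mv\|$.

The map $y\mapsto2\gamma F(x_0+y/(2\gamma))$ has a $1$-Lipschitz derivative, equal to $F'(x_0)$ at $0$, and its value at $0$ has norm at most $4\beta\gamma$. Apply Lemma 2.8 to it with $\rho=4\beta\gamma$, using Lemma 2.9 for (i) and Lemma 2.12 for (ii). ∎
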